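\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathpazo,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}
\title[Optimal controls of mean-field type with memory]{A sharp threshold for the existence of optimal controls of mean-field type with linear memory}
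\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60H10, 49N80, 34K50}
\keywords{mean-field, weak formulation, delay, non-existence of optimal controls, backward uniqueness, mean period, M\"untz condition}

\begin{abstract}
We study control problems of mean-field type in the weak formulation, with additive Brownian noise and a deterministic initial point. The coefficients are bounded, Lipschitz in the control and (for the total variation) in the marginal law, and depend on the past through a convolution $m*x$. Roxin's convexity condition on an initial interval $[0,\theta)$ guarantees an optimal control for all such problems if and only if $\theta$ is at least the mean period of $m$. For a delay $0<r<T$ the threshold is $\min(r,T-r)$. For completely monotone kernels it is $0$ or $T$, according to a M\"untz condition. The counterexamples rest on the following fact: if $\tau$ is less than the mean period and a generic smooth drift with memory acts after time $\tau$, then the law of $x_T$ determines the law of the whole path up to time $\tau$, among laws with a square integrable density.
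\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the existence of optimal controls for diffusions of mean-field type whose coefficients depend on the past of the trajectory. Djehiche and Hamad\`ene \cite{DH} prove that nearly-optimal controls always exist in this setting. They obtain an optimal control when the essential infima of the Hamiltonian and of the terminal cost over all admissible controls are attained, and they leave open whether a selection theorem could ensure this. We show that under their assumptions an optimal control may fail to exist, even for smooth coefficients with an arbitrarily small delay term. For additive noise and linear memory we find exactly on which initial time interval a convexity assumption has to be added.

Let $m$ be a finite signed measure on $[0,T]$. For a control $u$ with values in a compact metric space $U$, adapted to the filtration of the state, consider the weak solution $P^u$ of
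\begin{equation}\label{sde}
dx_t=f(t,x_t,z_t,P^u\circ x_t^{-1},u_t)\,dt+dW^u_t,\qquad x_0=0\in\R^d,\qquad z_t:=\int_{[0,t]}x_{t-s}\,m(ds),
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u):=E^u\left[\int_0^Th(t,x_t,z_t,P^u\circ x_t^{-1},u_t)\,dt+g(x_T,P^u\circ x_T^{-1})\right].
\end{equation}
The functions $f,h,g$ are bounded and measurable, and they are Lipschitz in the control and, for the total variation, in the law. This is a subclass of the problems of \cite{DH}. The number which governs existence is
\[
\tau_m:=\inf\big\{t\in(0,T]:\ m*w=0\text{ on }[t,T]\text{ for some continuous }w\ne0\text{ supported in }[0,t]\big\}.
\]
Borrowing a term from harmonic analysis \cite{Kah}, we call it the mean period of $m$. It is the time after which the memory starts to lose information about the path.

Our main result, Theorem \ref{main}, is the following. \emph{All problems \eqref{sde}--\eqref{cost} which satisfy Roxin's convexity condition on $[0,\theta)$ have an optimal control if and only if $\theta\ge\tau_m$.} In particular, convexity can be dropped altogether exactly when $\tau_m=0$. For a delay $z_t=x_{t-r}$ with $0<r<T$ we have $\tau_m=\min(r,T-r)$, and for a fractional kernel $\tau_m=T$. For
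\[
m(ds)=\sum_{n\ge1}n^{-2}e^{-n^\gamma s}\,ds,\qquad\gamma>0,
\]
no convexity is needed if $\gamma>1$, whereas for $\gamma\le1$ it is needed up to the horizon.

Below the threshold, failure is generic in the following sense. Let $0<\tau<\tau_m$, let $U\subset\R^d$ be compact and not convex, and consider
\begin{equation}\label{ex}
dx_t=\big(c(t)u_t+b(t,x_t,z_t)\big)\,dt+dW^u_t,
\end{equation}
where the scalar function $c\neq0$ vanishes after time $\tau$ and $b$ is a Schwartz function vanishing for $t\notin(\tau,T)$. For all $b$ in a dense $G_\delta$ set, neither of the costs
\[
\tv(P^u\circ x_T^{-1},\bar\mu),\qquad\int_0^T\big|E^u[\arctan x^1_t]-\ell(t)\big|^2dt
\]
attains its infimum, for suitable targets $\bar\mu$ and $\ell$ (Theorem \ref{nonex}). The second cost involves the law through a single bounded moment, as in the basic examples of \cite{DH}.

Without mean-field terms, an optimal control exists in the weak formulation whatever the memory and with no convexity \cite{Dav,HL}. Wang and Zhang \cite{WZ} give path-dependent problems with no optimum in the strong formulation, but these do have one in the weak formulation. With mean-field terms, compactness yields optimal relaxed controls, see Lacker \cite{Lac}, Bahlali, Mezerdi and Mezerdi \cite{BMM}, and Djete, Possama\"i and Tan \cite{DPT} for path-dependent data. Ordinary optimal controls are then obtained under Roxin's condition on the whole horizon, as in \cite{Lac,BMM} and recently \cite{LW}. Ouyang and Pham \cite{OP} treat dependence on finitely many past dates, for convex law penalties and a Hamiltonian with a unique minimizer. We do not know of earlier work relating the need for convexity to the memory kernel.

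The main step towards the counterexamples is Theorem \ref{generic}, which involves no control. For generic $b$ and $\tau<\tau_m$, it says that the law of $x_T$, or just the function $t\mapsto E[\arctan x_t^1]$, determines the law of $(x_t)_{t\le\tau}$ among laws with a square integrable density. The statement is in the spirit of Takens' embedding theorem \cite{Tak}. It contrasts with the weak Brownian motions of F\"ollmer, Wu and Yor \cite{FWY}, which share all marginals of a given order with the Wiener measure. The proof alternates two operations. First, backward uniqueness in a half-space lets us move a test function forward in time, whatever the drift does outside the half-space. This uniqueness property is known from Micu and Zuazua \cite{MZ} and Escauriaza, Seregin and \v Sver\'ak \cite{ESS}. Second, a small and rapidly oscillating drift trades a test function of $(x_t,z_t)$ for one of $x_t$ alone.

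To show that the threshold is exact, we use the information lost by the memory as a source of randomization. A relaxed control is turned into an ordinary one by a conditional quantile rule. The idea is the median rule of Prokaj, R\'asonyi and Schachermayer \cite{PRS}.

Section \ref{prelim} fixes notation and relates $\tau_m$ to the information kept by the memory. Section \ref{diff} proves the generic determination theorem. Section \ref{control} contains the counterexamples and the matching existence theorem. In Section \ref{kernels} we compute the threshold for the usual kernels.

\section{Preliminaries}\label{prelim}

Let $\Omega$ be the space of continuous paths from $[0,T]$ to $\R^d$ starting at $0$, extended by $0$ to negative times. Let $x=(x^1,\dots,x^d)$ be the coordinate process, $P$ the Wiener measure and $(\F_t)$ the completed filtration of $x$. All $\sigma$-fields on $\Omega$ are completed, and $\|\cdot\|$ is the norm of $L^2(P)$. We put $\tv(\mu,\nu):=2\sup_A|\mu(A)-\nu(A)|$.

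For a bounded progressively measurable $\R^d$-valued process $\beta$, let $L^\beta:=\cE(\int_0^\cdot\beta_s\cdot dx_s)$ be the Dol\'eans exponential. We call $Q^\beta:=L^\beta_TP$ the \emph{law with drift $\beta$}, and write $E^\beta$ for its expectation. We use three standard facts. The moments of $L^\beta_t$ of any real order are bounded in terms of $\|\beta\|_\infty$. If uniformly bounded drifts converge in $dt\otimes P$-measure, their densities converge in $L^2(P)$. Finally, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\tv^2(Q^\beta,Q^{\beta'})\le E^\beta\int_0^T|\beta_t-\beta'_t|^2dt.
\end{equation}

\begin{lemma}\label{tvconv}
Let $Q^n$ be laws with uniformly bounded drifts, whose densities converge weakly in $L^2(P)$ to that of $Q$. Then $\tv(Q^n\circ x_t^{-1},Q\circ x_t^{-1})\to0$ for every $t$.
\end{lemma}

\begin{proof}
Denote the marginals by $\mu^n_t,\mu_t$, and let $\mathcal N_\delta$ be the centered Gaussian law with covariance $\delta I$, where $0<\delta<t$. Switching the drift off on $(t-\delta,t]$ and using \eqref{pinsker}, we get $\tv(\mu^n_t,\mu^n_{t-\delta}*\mathcal N_\delta)\le C\sqrt\delta$. Since $Q^n(A)\to Q(A)$ for every event $A$, the same bound holds for $\mu$. The density of $\mu^n_{t-\delta}*\mathcal N_\delta$ converges pointwise to that of $\mu_{t-\delta}*\mathcal N_\delta$, hence in $L^1$ by Scheff\'e's lemma. Thus $\limsup_n\tv(\mu^n_t,\mu_t)\le2C\sqrt\delta$.
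\end{proof}

Write $m*w(s):=\int w_{s-r}\,m(dr)$, so that $z=m*x$ is a continuous adapted process. Put $K(s):=m([0,s])$, with $K(s)=0$ for $s<0$. By the stochastic Fubini theorem,
\begin{equation}\label{zts}
z^t_s:=(m*x_{\cdot\wedge t})(s)=\int_0^tK(s-r)\,dx_r,\qquad t\le s\le T,
\end{equation}
and $z^t_t=z_t$. The information about the past which can still affect the coefficients after time $t$ is
\[
\cs_t:=\sigma(x_t,\ z^t_s,\ t\le s\le T).
\]
For $s\le t$ we also set $\G_{s,t}:=\cs_s\vee\sigma(x_r,\ s\le r\le t)$.

\begin{definition}\label{period}
We say that $m$ \emph{forgets by time} $t\in(0,T]$ if there is a continuous $w:\R\to\R$, non-zero and supported in $[0,t]$, such that $m*w=0$ on $[t,T]$. The infimum of these times is $\tau_m$.
\end{definition}

If $m$ forgets by time $t$, it does so by any later time. It always forgets by time $T$, since only one linear condition is then imposed on $w$.

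\begin{lemma}\label{info}
\begin{itemize}
\item[(i)] If $0<t<\tau_m$, then $\cs_t=\F_t$.
\item[(ii)] If $s\le t$, then $\cs_t\subset\G_{s,t}$.
\item[(iii)] If $\tau_m<s<t\le T$, there is a $\G_{s,t}$-measurable random variable which, under $P$, is standard Gaussian and independent of $\cs_t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The continuous linear map $w\mapsto\big(w_t,(m*w_{\cdot\wedge t})|_{[t,T]}\big)$ is injective on paths over $[0,t]$, by Definition \ref{period} applied to each coordinate. By the Lusin--Souslin theorem it generates the Borel $\sigma$-field.

(ii) This follows from \eqref{zts}.

(iii) Let $\K_t$ be the closed subspace of the scalar Cameron--Martin space formed by the $w$ such that $w=0$ and $m*w=0$ on $[t,T]$. We view its elements as functions on $\R$ supported in $[0,t]$. Put $I(w):=\int_0^T\dot w_r\,dx^1_r$. The covariances of $I(w)$ with the first coordinates of $x_r$ and $z^t_r$ are $w_r$ and $(m*w_{\cdot\wedge t})(r)$. Hence, in the Gaussian space of $x^1$, the space $I(\K_t)$ is the orthogonal complement of the first coordinates of $x_r$ and $z_r^t$, $r\in[t,T]$.

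Take $s'\in(\tau_m,s)$ and $w$ as in Definition \ref{period} for the time $s'$. Its convolution with a non-zero function of $C_c^\infty(0,s-s')$ is a non-zero element of $\K_s$. Next, $\K_s\subset\K_t$, and translation to the right by $t-s$ maps $\K_s$ into $\K_t$. If these two spaces were equal, the translation could be repeated indefinitely without the support leaving $[0,s]$, which is absurd. So there is a unit vector $w\in\K_t$ orthogonal to $\K_s$.

The variable $I(w)$ is standard Gaussian, $\F_t$-measurable and independent of $\cs_t$. Being orthogonal to $I(\K_s)$, it lies in the closed span of the first coordinates of $x_r$ and $z^s_r$, $r\in[s,T]$. Conditioning on $\F_t$ fixes $I(w)$ and $z_r^s$, and replaces $x_r$ by $x_{r\wedge t}$. Thus $I(w)$ is $\G_{s,t}$-measurable.
\end{proof}

\section{Diffusion process with a generic memory term}\label{diff}

Fix $\tau\in(0,T)$ and a smooth $\varphi:\R\to\R$, bounded together with all its derivatives, such that $\varphi'>0$. Let $\B_\tau$ be the Fr\'echet space of Schwartz functions $b:\R\times\R^d\times\R^d\to\R^d$ which vanish for $t\notin(\tau,T)$. The functions with compact support in $(\tau,T)\times\R^{2d}$ are dense in it.

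We identify $b$ with the drift $b(t,x_t,z_t)$ and write $E^b_\tau:=E^b[\,\cdot\,|\F_\tau]$. Since $L^b_\tau=1$, we have $Q^b=P$ on $\F_\tau$, and for bounded $X$,
\begin{equation}\label{cont}
\|E^b_\tau X-E^{b'}_\tau X\|\le\|X\|_\infty\|L^b_T-L_T^{b'}\|.
\end{equation}

\begin{theorem}[Generic determination of the past]\label{generic}
There is a dense $G_\delta$ set $\mathcal R_\tau\subset\B_\tau$ such that, for $b\in\mathcal R_\tau$, the closed linear span in $L^2(P)$ of each of the families
\begin{equation}\label{families}
\big\{E^b_\tau[\psi(x_T)]:\ \psi\in C_c^\infty(\R^d)\big\},\qquad\big\{E^b_\tau[\varphi(x^1_t)]:\ \tau<t<T\big\}
\end{equation}
contains $L^2(\cs_\tau,P)$. If $\tau<\tau_m$, both closed spans are therefore equal to $L^2(\F_\tau,P)$.
\end{theorem}

The proof needs three lemmas. In the first two, functions are complex-valued, $D:=\{y\in\R^d:y^1>R\}$ is a half-space, $a:[0,T]\to\R^d$ is a bounded Borel function, and
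\[
M_t:=\exp\Big(i\int_0^ta_s\cdot dx_s\Big).
\]
For $\psi\in C_c^\infty(\R^d)$, It\^o's formula shows that $s\mapsto E^b_\tau[M_s\psi(x_s)]$ is Lipschitz from $[\tau,T]$ to $L^2(P)$, with derivative
\begin{equation}\label{ito}
E^b_\tau\Big[M_s\Big(\tfrac12(\nabla+ia_s)^2\psi(x_s)+b(s,x_s,z_s)\cdot(\nabla+ia_s)\psi(x_s)\Big)\Big].
\end{equation}
Let $V_t:=\{E^b_\tau[M_t\psi(x_t)]:\psi\in C_c^\infty(D)\}$, and let $\overline V_t$ be its closure in $L^2(P)$.

\begin{lemma}[Moving a test function forward]\label{move}
Let $b\in\B_\tau$ and $\tau<t\le T$.
\begin{itemize}
\item[(i)] If $b=0$ on $[\tau,t]\times\R^{2d}$, then $M_\tau e^{i\xi\cdot x_\tau}\in\overline V_t$ for every $\xi\in\R^d$.
\item[(ii)] If $t<t'\le T$ and $b=0$ on $[t,t']\times D\times\R^d$, then $V_t\subset\overline V_{t'}$.
\end{itemize}
\end{lemma}

\begin{proof}
We argue by duality. For $Y\in L^2(\F_\tau,P)$, the complex measures $\rho_s(dy):=E^b[YM_s;\,x_s\in dy]$ have total variation at most $\|Y\|$. Moreover, $E[YX]=0$ for all $X\in V_s$ if and only if $\rho_s=0$ on $D$.

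(i) Here
\[
\int e^{i\xi\cdot y}\rho_t(dy)=E[YM_\tau e^{i\xi\cdot x_\tau}]\exp\Big(-\tfrac12\int_\tau^t|\xi+a_s|^2ds\Big).
\]
The Gaussian decay in $\xi$ shows that $\rho_t$ has a real analytic density. If it vanishes on $D$, then $\rho_t=0$, and so $E[YM_\tau e^{i\xi\cdot x_\tau}]=0$.

(ii) Suppose that $\rho_{t'}=0$ on $D$. We must show that $\rho_t=0$ on $D$. Let $\chi$ be a smooth function supported in the ball of radius $\e$ about $0$, and let $v(s,\cdot):=\chi*\rho_s$. By \eqref{ito},
\[
\partial_sv=\tfrac12(\nabla-ia_s)^2v\quad\text{for }s\in[t,t'],\qquad v(t',\cdot)=0,
\]
on the half-space $\{y^1>R+\e\}$. We translate this half-space to $\{y^1>0\}$. This is a backward uniqueness problem of the type solved in \cite{ESS}. Since our coefficients do not depend on $y$, there is a short direct argument.

Each spatial derivative of $v$ is bounded, uniformly in $s$, in $L^1(\R^d)$ and in $L^1$ of the hyperplane $\{y^1=0\}$. Fix $\xi'\in\R^{d-1}$. For $\zeta\in\C$ with $\operatorname{Im}\zeta\ge0$, put $\xi:=(\zeta,\xi')$ and $\hat v(s,\zeta):=\int_{y^1>0}e^{i\xi\cdot y}v(s,y)\,dy$. Integration by parts gives
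\[
\partial_s\hat v=-\tfrac12(\xi+a_s)^2\,\hat v+A_s+\zeta A'_s .
\]
Here $(\xi+a_s)^2$ is the sum of the squares of the coordinates, and the boundary terms $A_s,A_s'$ are bounded and do not depend on $\zeta$. Since $\hat v(t',\cdot)=0$,
\[
\hat v(t,\zeta)=-\int_t^{t'}\exp\Big(\tfrac12\int_t^s(\xi+a_r)^2dr\Big)(A_s+\zeta A_s')\,ds.
\]
The right-hand side is an entire function of $\zeta$ of order at most $2$. It is bounded on the closed upper half-plane, because the left-hand side is. It is $O(1+|\zeta|)$ in the sector $|\arg\zeta+\pi/2|\le\pi/6$, where $\operatorname{Re}\zeta^2\le-|\zeta|^2/2$. The two remaining sectors have opening $\pi/3<\pi/2$, so the Phragm\'en--Lindel\"of theorem extends the bound $O(1+|\zeta|)$ to $\C$. Hence the function is a polynomial. It tends to $0$ as $\zeta\to+i\infty$, so it is zero.

Thus $v(t,\cdot)=0$ on the half-space. Letting $\chi$ run through an approximate identity, we get $\rho_t=0$ on $D$.
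\end{proof}

\begin{lemma}[Reading the memory]\label{read}
Let $\tau<t<t'<T$, let $b\in\B_\tau$ vanish on $[t,t']\times D\times\R^d$, and let $\Psi\in C_c^\infty(D\times\R^d)$. For every $\e>0$ and every neighborhood $\cO$ of $0$ in $\B_\tau$, there are $\beta\in\cO$ with compact support in $(t,t')\times\R^{2d}$ and $\psi\in C_c^\infty(D)$ such that
\[
\big\|E^{b+\beta}_\tau[M_{t'}\psi(x_{t'})]-E^b_\tau[M_{t'}\Psi(x_{t'},z_{t'})]\big\|<\e.
\]
\end{lemma}

\begin{proof}
Choose a real $\kappa\in C_c^\infty(0,1)$ with $\int\kappa(v)e^{-v/2}dv=1$, and let $e_1$ be the first basis vector. For large $\lambda$ put
\[
\beta_\lambda(s,y,z):=2\lambda^{-n}\kappa\big(\lambda^2(t'-s)\big)\operatorname{Re}\big(e^{-i\lambda y^1}\Psi(y,z)\big)\,e_1.
\]
The supports stay in a fixed compact set, and the derivatives of order $k$ are $O(\lambda^{2k-n})$. We fix $n\ge1$ so large that $\beta_\lambda\in\cO$ for all large $\lambda$.

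For $\chi\in C_c^\infty(D)$ set $I_\chi(s):=E_\tau^{b+\beta_\lambda}[M_s\chi(x_s)e^{i\lambda x^1_s}]$, and let $p_s:=\lambda e_1+a_s$. By \eqref{ito}, on $[t,t']$,
\begin{equation}\label{ode}
I_\chi'=-\tfrac12|p_s|^2I_\chi+ip_s\cdot I_{\nabla\chi}+\tfrac12I_{\Delta\chi}
+E_\tau^{b+\beta_\lambda}\big[M_se^{i\lambda x^1_s}\beta_\lambda(s,x_s,z_s)\cdot(\nabla\chi+ip_s\chi)(x_s)\big].
\end{equation}
Let $\Sigma\subset D$ be the projection of the support of $\Psi$. We claim that
\begin{equation}\label{decay}
\sup_{t+\delta\le s\le t'}\|I_\chi(s)\|=O(\lambda^{-j})\qquad\text{for all }j\ge0,\ \delta>0,\ \chi\in C_c^\infty(D\setminus\Sigma).
\end{equation}
This is clear for $j=0$. Assume it for $j$. For such $\chi$ the last term of \eqref{ode} vanishes, and $\lambda/2\le|p_s|\le2\lambda$ for large $\lambda$. Variation of constants from time $t+\delta/2$ then bounds the supremum by $Ce^{-\lambda^2\delta/16}+C\lambda^{1-j}\lambda^{-2}$. This proves \eqref{decay} by induction.

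Now fix $\chi\in C_c^\infty(D)$ equal to $1$ near $\Sigma$, and put $\psi_\lambda(y):=-i\lambda^{n+1}\chi(y)e^{i\lambda y^1}$. Estimate \eqref{decay} applies to $\nabla\chi$ and $\Delta\chi$. We use variation of constants in \eqref{ode} from time $(t+t')/2$. In the last term we substitute $s=t'-v/\lambda^2$, $v\in[0,1]$, for which $\int_s^{t'}|p_r|^2dr=v+O(1/\lambda)$ and $p^1_s=\lambda+O(1)$. This gives, in $L^2(P)$,
\begin{equation}\label{mainterm}
E_\tau^{b+\beta_\lambda}[M_{t'}\psi_\lambda(x_{t'})]
=\int_0^1\kappa(v)e^{-v/2}\,E_\tau^{b+\beta_\lambda}\Big[M_s\Psi(x_s,z_s)+e^{2i\lambda x^1_s}M_s\overline{\Psi}(x_s,z_s)\Big]dv+O(1/\lambda).
\end{equation}
By \eqref{cont} we may replace $b+\beta_\lambda$ by $b$ on the right, with an error $o(1)$. By continuity of the paths, the first term in the bracket then contributes $E^b_\tau[M_{t'}\Psi(x_{t'},z_{t'})]+o(1)$.

In the second term we replace $M_s\overline\Psi(x_s,z_s)$ by its value at time $t'-\delta$. The error tends to $0$ with $\delta$, uniformly in $\lambda\ge\delta^{-1/2}$. It\^o's formula gives
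\[
\big|E^b[e^{2i\lambda x^1_s}\,|\,\F_{t'-\delta}]\big|\le e^{-2\lambda^2(s-t'+\delta)}+\|b\|_\infty/\lambda .
\]
Letting $\lambda\to\infty$ and then $\delta\to0$, we see that the second term contributes $o(1)$. So $\beta_\lambda$ and $\psi_\lambda$ have the required properties for large $\lambda$.
\end{proof}

\begin{lemma}[Passing to a single moment]\label{moment}
Let $\tau<t'<T$, let $b\in\B_\tau$ vanish for $t\ge t'$, and let $\Psi\in C_c^\infty(\R^{2d})$ be real. For every $\e>0$ and every neighborhood $\cO$ of $0$, there is $\beta\in\cO$ such that $E^b_\tau[\Psi(x_{t'},z_{t'})]$ is at distance less than $\e$ from the linear span of $\{E^{b+\beta}_\tau[\varphi(x^1_t)]:\tau<t<T\}$.
\end{lemma}

\begin{proof}
Let $\eta\in C_c^\infty(0,1)$ be real and orthogonal to the polynomials of degree at most $n$, with $\int\eta^2=1$. Put
\[
\beta_\lambda(t,y,z):=\lambda^{-n}\eta\big(\lambda(t-t')\big)\frac{\Psi(y,z)}{\varphi'(y^1)}\,e_1 .
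\]
As before, we fix $n\ge1$ such that $\beta_\lambda\in\cO$ for all large $\lambda$. Let $\varphi_s$ be the convolution of $\varphi$ with the centered Gaussian law of variance $s$. For $t\ge t'$, It\^o's formula gives
\[
X(t):=E_\tau^{b+\beta_\lambda}[\varphi(x^1_t)]=X_0(t)+\int_{t'}^tE_\tau^{b+\beta_\lambda}\big[\beta^1_\lambda(s,x_s,z_s)\varphi'_{t-s}(x^1_s)\big]ds,
\]
where $X_0(t):=E^b_\tau[\varphi_{t-t'}(x^1_{t'})]$ is smooth on $[t',T]$ and does not depend on $\lambda$. Hence
\[
X'(t)=X_0'(t)+\lambda^{-n}\eta\big(\lambda(t-t')\big)E_\tau^{b+\beta_\lambda}[\Psi(x_t,z_t)]+O(\lambda^{-n-1}).
\]
Multiply by $\lambda^{n+1}\eta(\lambda(t-t'))$ and integrate in $t$. After an integration by parts, the left-hand side lies in the closed span of the $X(t)$. On the right, the first term gives $O(1/\lambda)$, by Taylor's formula and the vanishing moments of $\eta$. The third term gives $O(1/\lambda)$ as well. The second converges to $E^b_\tau[\Psi(x_{t'},z_{t'})]$, by \eqref{cont} and continuity of the paths.
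\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Consider the random variables
\[
F=\exp\Big(i\xi_0\cdot x_\tau+i\sum_{l=1}^k\xi_l\cdot z^\tau_{t_l}\Big),\qquad k\ge1,\quad\tau<t_1<\dots<t_k<T,
\]
with rational $t_l$ and $\xi_l$. Their real and imaginary parts form a countable total subset of $L^2(\cs_\tau,P)$. Fix one element of this subset, a rational $\e>0$ and one of the two families \eqref{families}. By \eqref{cont}, the set of $b$ for which this element is at distance less than $\e$ from the span of this family is open. By Baire's theorem it suffices to show that each of these countably many sets is dense.

Let $b_0\in\B_\tau$ have compact support in $(\tau,T)\times\R^{2d}$. Choose the half-space $D$ such that $b_0=0$ on $\R\times D\times\R^d$, and choose $t_0\in(\tau,t_1)$ such that $b_0=0$ for $t\le t_0$. For $0\le j\le k$ let $M^j$ be the process $M$ associated with $a_s=\sum_{l>j}K(t_l-s)\xi_l$. By \eqref{zts},
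\begin{equation}\label{weights}
F=M^0_\tau e^{i\xi_0\cdot x_\tau},\qquad M^{j-1}_{t_j}=M^j_{t_j}e^{i\xi_j\cdot z_{t_j}},\qquad M^k=1.
\end{equation}
We prove the following by induction on $j$. \emph{There are $\beta$ arbitrarily close to $0$ in $\B_\tau$, with compact support in $(\tau,t_j)\times\R^{2d}$, and $\psi\in C_c^\infty(D)$, such that $E_\tau^{b_0+\beta}[M^j_{t_j}\psi(x_{t_j})]$ is arbitrarily close to $F$.}

For $j=0$ this is Lemma \ref{move}(i), with $\beta=0$. Assume it for $j-1$ and put $b:=b_0+\beta$. This drift vanishes on $[t_{j-1},T]\times D\times\R^d$. By Lemma \ref{move}(ii) and \eqref{weights}, there is $\tilde\psi\in C_c^\infty(D)$ such that
\[
E^b_\tau[M^{j-1}_{t_j}\tilde\psi(x_{t_j})]=E^b_\tau\big[M^j_{t_j}\tilde\psi(x_{t_j})e^{i\xi_j\cdot z_{t_j}}\big]
\]
is still close to $F$. By dominated convergence we may replace $\tilde\psi(y)e^{i\xi_j\cdot z}$ by a function $\Psi\in C_c^\infty(D\times\R^d)$, obtained by a cut-off in $z$. Lemma \ref{read} on $[t_{j-1},t_j]$ now gives the assertion for $j$.

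For $j=k$ we get a drift $b$ close to $b_0$, which has compact support in $(\tau,T)\times\R^{2d}$ and vanishes on $[t_k,T]\times D\times\R^d$. By Lemma \ref{move}(ii), for each $t'\in(t_k,T]$ some $E^b_\tau[\psi(x_{t'})]$ is close to $F$, and we may take real or imaginary parts. The choice $t'=T$ proves density for the first family. For the second, choose $t'<T$ after which $b$ vanishes, multiply $\psi$ by a cut-off in $z$, and apply Lemma \ref{moment}.

The last assertion of the theorem follows from Lemma \ref{info}(i).
\end{proof}

\section{Optimal control of the diffusion process with memory}\label{control}

Let $(U,\delta_U)$ be a compact metric space. As in \cite{DH}, the set $\U$ of admissible controls consists of all $(\F_t)$-progressively measurable $U$-valued processes. We make the following assumptions.
\begin{itemize}
\item[(B1)] The functions $f$ and $h$, from $[0,T]\times\R^{2d}\times\mathcal P(\R^d)\times U$ to $\R^d$ and $\R$, and the function $g$, from $\R^d\times\mathcal P(\R^d)$ to $\R$, are bounded and Borel, for the weak topology on $\mathcal P(\R^d)$.
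\item[(B2)] They are Lipschitz in the measure for $\tv$, and $f,h$ are Lipschitz in the action for $\delta_U$, uniformly in the other variables.
\end{itemize}
By \cite[Theorem 3.1]{DH}, for each $u\in\U$ there is a unique $P^u$ which is the law with drift $f(t,x_t,z_t,P^u\circ x_t^{-1},u_t)$. We denote its density process by $L^u$ and define $J(u)$ by \eqref{cost}. For $\theta\in[0,T]$, Roxin's condition up to time $\theta$ is
\begin{itemize}
\item[(R$_\theta$)] For all $t<\theta$ and all $(y,z,\mu)$, the following set is convex:
\[
\big\{(f(t,y,z,\mu,\alpha),\,r):\ \alpha\in U,\ r\ge h(t,y,z,\mu,\alpha)\big\}.
\]
\end{itemize}
Condition (R$_0$) is empty.

\begin{theorem}[The threshold]\label{main}
Fix $d\ge1$, $T>0$, a finite signed measure $m$ on $[0,T]$ and $\theta\in[0,T]$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $(U,f,h,g)$ satisfying {\rm(B1)}, {\rm(B2)} and {\rm(R$_\theta$)}, the cost $J$ attains its infimum on $\U$.
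\item[(ii)] $\theta\ge\tau_m$.
\end{itemize}
\end{theorem}

The two implications are proved in the next two subsections.

\subsection{Non-existence of optimal controls}

Let $0<\tau<\tau_m$ and $b\in\mathcal R_\tau$. Let $U\subset\R^d$ be compact and not convex, and let $\bar\alpha$ be a point of its convex hull which is not in $U$. Let $c:[0,T]\to\R$ be bounded and Borel, zero on $(\tau,T]$ and not a.e.\ zero. We consider the dynamics \eqref{ex}. Denote by $\bar P$ the law with drift $c(t)\bar\alpha+b(t,x_t,z_t)$, by $\bar L$ its density process and by $\bar E$ its expectation.

\begin{theorem}[Non-existence]\label{nonex}
In this setting, each of the costs
\[
J_1(u):=\tv\big(P^u\circ x_T^{-1},\bar P\circ x_T^{-1}\big),\qquad
J_2(u):=\int_0^T\big|E^u[\varphi(x^1_t)]-\bar E[\varphi(x^1_t)]\big|^2dt
\]
has infimum $0$ over $\U$ and is strictly positive at every $u\in\U$.
\end{theorem}

\begin{proof}
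For every $u\in\U$ we have $L^u_T=L^u_\tau L^b_T$, and likewise $\bar L_T=\bar L_\tau L^b_T$. Hence, for bounded $X$,
\begin{equation}\label{pair}
E^u[X]-\bar E[X]=E\big[(L^u_\tau-\bar L_\tau)\,E^b_\tau X\big].
\end{equation}

Write $\bar\alpha$ as a convex combination of finitely many points of $U$. Let $u^n$ be the deterministic control of period $1/n$ which spends the corresponding fractions of time at these points. Then $\int_0^\cdot c(t)(u^n_t-\bar\alpha)\,dt\to0$ uniformly. The law of $(x_t)_{t\le\tau}$ under $P^{u^n}$ is a translate of the Wiener measure, so it converges weakly to the law under $\bar P$. The densities are bounded in $L^2(P)$, so $L^{u^n}_\tau\to\bar L_\tau$ weakly in $L^2(P)$. By \eqref{pair} the same holds at time $T$. Lemma \ref{tvconv} gives $J_1(u^n)\to0$ and $J_2(u^n)\to0$.

Suppose that $J_1(u)=0$ or $J_2(u)=0$. In the second case the integrand vanishes for every $t$, by continuity. By \eqref{pair}, $L^u_\tau-\bar L_\tau$ is orthogonal to one of the families \eqref{families}. Theorem \ref{generic} yields $L^u_\tau=\bar L_\tau$. The two drifts then agree on $[0,\tau]$, that is, $c(t)(u_t-\bar\alpha)=0$ for $dt\otimes P$-a.e.\ $(t,\omega)$. This is impossible, since $\bar\alpha\notin U$.
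\end{proof}

Both problems satisfy (B1) and (B2). If $\theta<\tau_m$, take $\tau\in(\theta,\tau_m)$ and a non-zero $c\in C_c^\infty(\theta,\tau)$. The coefficients do not depend on the action before time $\theta$, so (R$_\theta$) holds. This proves that (i) implies (ii) in Theorem \ref{main}. Since $\mathcal R_\tau$ is dense, $b$ may be taken as small as we wish in any $C^k$ norm.

\begin{remark}
These examples satisfy assumptions (A1), (A2), (A6) and (B1)--(B4) of \cite{DH}. For $J_1$, in the notation of that paper, $g^*=0$ and $H^*(t,x_\cdot,0)=0$. Its BSDE therefore has the solution $(Y^*,Z^*)=(0,0)$. So $Y^*_0$ is the correct value, and the hypothesis of \cite[Proposition 4.6]{DH} holds. Even so, the control required in \cite[Theorem 4.7]{DH} does not exist. Adding a second player with a single action gives a zero-sum game which satisfies Isaacs' condition and has a value, but no saddle-point.
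\end{remark}

\begin{remark}
The same proof applies to any terminal cost $g(\mu)\ge0$ which is continuous for $\tv$ and vanishes exactly at $\bar P\circ x_T^{-1}$, such as a squared maximum mean discrepancy with a Gaussian kernel. The control may also act at all times. Take $d=1$, $U=\{0,1\}$ and the drift $u_t+b(t,x_t,z_t)$, and add $E^u\int_\tau^Tu_t\,dt$ to the cost. A zero cost forces $u=0$ after time $\tau$, and we are back to the case $c=\mathbf 1_{[0,\tau]}$.
\end{remark}

\subsection{Existence of optimal controls}

We assume (B1) and (B2). A \emph{relaxed control} is a progressively measurable process $q$ with values in $\mathcal P(U)$, and we write $q_t(\phi):=\int\phi\,dq_t$. The first step is the usual compactness argument, adapted to the total variation.

\begin{proposition}\label{relaxed}
There are a probability $Q$, with marginals $\mu_t:=Q\circ x_t^{-1}$, and a relaxed control $q$ with the following properties. Put $f_t(\alpha):=f(t,x_t,z_t,\mu_t,\alpha)$ and $h_t(\alpha):=h(t,x_t,z_t,\mu_t,\alpha)$. Then $Q$ is the law with drift $q_t(f_t)$, and
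\begin{equation}\label{value}
\inf_{u\in\U}J(u)=E^Q\Big[\int_0^Tq_t(h_t)\,dt+g(x_T,\mu_T)\Big].
\end{equation}
\end{proposition}

\begin{proof}
Let $(u^n)$ be a minimizing sequence and $L^n:=L^{u^n}$. Along a subsequence, $L^n_T\to L_T$ weakly in $L^2(P)$. Put $Q:=L_TP$ and $L_t:=E[L_T|\F_t]$. Then $L^n\to L$ weakly in the Hilbert space $\mathcal H^2$ of square integrable progressively measurable processes.

Along a further subsequence, $L^n\phi(u^n)$ converges weakly in $\mathcal H^2$ for every $\phi$ in a countable dense $\mathbb Q$-linear subspace of $C(U)$ containing $1$. Outside a $dt\otimes P$-null set, the limit is linear and positive in $\phi$. By the Riesz theorem it is of the form $L_tq_t(\phi)$ for a relaxed control $q$.

This convergence extends to any bounded progressively measurable $\phi_t(\alpha)$ which is uniformly Lipschitz in $\alpha$. Indeed, such a function is a uniform limit of finite sums $\sum_i\phi_t(\alpha_i)\chi_i(\alpha)$, where $(\chi_i)$ is a continuous partition of unity. It applies in particular to $f_t$ and $h_t$.

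By Lemma \ref{tvconv} and (B2), replacing $P^{u^n}\circ x_t^{-1}$ by $\mu_t$ in $f,h,g$ causes a deterministic bounded error which tends to $0$ for each $t$. The It\^o integral is a bounded linear map on $\mathcal H^2$, hence weakly continuous. Passing to the limit in the equation of $L^n$ gives $L_t=1+\int_0^tL_sq_s(f_s)\cdot dx_s$. Passing to the limit in $J(u^n)$ gives \eqref{value}.
\end{proof}

The next lemma is the quantile version of the median rule of \cite{PRS}. Under the tilted measure, $V_t$ is the conditional distribution function of $V$ given $\G_t$, evaluated at $V$.

\begin{lemma}\label{hide}
On some probability space, let $B$ be a $d$-dimensional Brownian motion on $[s,s']$ for a filtration $(\G_t)$, and let $V$ be uniform on $[0,1]$ and independent of $\G_{s'}$. Let $\gamma_t(p)\in\R^d$, $p\in[0,1]$, be bounded and $(\G_t)$-progressively measurable jointly with $p$, with $\int_0^1\gamma_t(p)\,dp=0$. Then there is a $[0,1]$-valued process $(V_t)$, progressively measurable for $\G_t\vee\sigma(V)$, such that $Z:=\cE(\int_s^\cdot\gamma_r(V_r)\cdot dB_r)$ satisfies
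\begin{equation}\label{unif}
E[Z_t\Phi(V_t)]=E\int_0^1\Phi(p)\,dp
\end{equation}
for every $t$ and every bounded $\G_t\otimes\mathcal B([0,1])$-measurable $\Phi$.
\end{lemma}

\begin{proof}
Put $\Gamma_t(p):=\int_0^p\gamma_t$ on $[0,1]$ and $\Gamma_t:=0$ elsewhere. This function is uniformly Lipschitz on $\R$. For dyadic $v\in[0,1]$, solve
\[
F_t(v)=v+\int_s^t\Gamma_r(F_r(v))\cdot dB_r .
\]
Then $F(0)=0$ and $F(1)=1$. For $v<v'$ the difference of the solutions satisfies a linear equation with bounded coefficient. It therefore stays positive, and
\[
\frac{F_t(v')-F_t(v)}{v'-v}=\cE_t\Big(\int_s^\cdot\bar\gamma_r\cdot dB_r\Big),
\]
where $\bar\gamma_r$ is the mean of $\gamma_r$ over $[F_r(v),F_r(v')]$. For any $v\in[0,1)$, let $Z^n_t(v)$ and $\gamma^n_t(v)$ be this quotient and this mean for the dyadic interval of length $2^{-n}$ containing $v$. Extend $F_t$ to $[0,1]$ by taking suprema over smaller dyadic numbers.

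For fixed $(t,\omega)$, the sequence $Z^n_t(\cdot)$ is a positive dyadic martingale on $[0,1)$. Hence $\int_0^1\big((Z^n_t)^2+1/Z^n_t\big)dv$ is non-decreasing in $n$. Its expectation is bounded, so for each $t$ it is a.s.\ bounded. Consequently $Z^n_t(\cdot)$ converges, a.e.\ and in $L^2(dv)$, to a function $Z^\infty_t$ which is a.e.\ positive, and $F_t(v)=\int_0^vZ^\infty_t$.

It follows that $F_t$ maps the measure $Z^\infty_t(v)\,dv$ to Lebesgue measure. In particular $F_t(v)$ is a Lebesgue point of $\gamma_t$ for a.e.\ $v$, so that $\gamma^n_t(v)\to\gamma_t(F_t(v))$ for a.e.\ $v$.

Put $V_t:=F_t(V)$. By independence, $\gamma^n_t(V)\to\gamma_t(V_t)$ for a.e.\ $(t,\omega)$, and $B$ remains a Brownian motion for $\G_t\vee\sigma(V)$. Therefore $Z^n_t(V)=\cE_t(\int_s^\cdot\gamma^n_r(V)\cdot dB_r)$ converges to $Z_t$ in probability. Thus $Z_t=Z^\infty_t(V)$ a.s., and \eqref{unif} follows by integrating over $V$.
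\end{proof}

From now on $Q$ and $q$ are those of Proposition \ref{relaxed}.

\begin{proposition}\label{step}
Let $0<s<s'\le T$. Let $N$ be $\F_s$-measurable and, under $P$, standard Gaussian and independent of $\cs_s$. Put $\A:=\cs_s\vee\sigma(N)$. There is a progressively measurable $U$-valued process $u$ on $(s,s']$ with the following property. If a law $Q'$ with bounded drift agrees with $Q$ on $\A$ and has drift $f_t(u_t)$ on $(s,s']$, then
\begin{equation}\label{match}
Q'=Q\ \text{ on }\G_{s,s'},\qquad E^{Q'}\int_s^{s'}h_t(u_t)\,dt=E^Q\int_s^{s'}q_t(h_t)\,dt.
\end{equation}
\end{proposition}

\begin{proof}
Write $\G_t:=\G_{s,t}$. By Lemma \ref{info}(ii), $f_t(\alpha)$ and $h_t(\alpha)$ are $(\G_t)$-progressively measurable. Let $\bar q$ be the optional projection of the measure-valued process $q$ on $(\G_t)$ under $Q$. Then, for a.e.\ $t$,
\[
\bar f_t:=\bar q_t(f_t)=E^Q[q_t(f_t)|\G_t],\qquad\bar q_t(h_t)=E^Q[q_t(h_t)|\G_t].
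\]
Let $\bar Q$ be the law with drift $q_t(f_t)$ on $[0,s]$, $\bar f_t$ on $(s,s']$ and $0$ afterwards. Put $B_t:=x_t-x_s-\int_s^t\bar f_r\,dr$. By L\'evy's theorem, $B$ is a $(\G_t)$-Brownian motion under both $Q$ and $\bar Q$. Multiplying either measure by $\cE_{s'}(-\int_s^\cdot\bar f\cdot dB)$ gives a measure which equals $Q$ on $\cs_s$, and under which $x-x_s$ is a Brownian motion independent of $\cs_s$. These two properties determine a measure on $\G_{s'}$. Hence $\bar Q=Q$ on $\G_{s'}$.

Since $Q$ is equivalent to $P$, the conditional law of $N$ given $\cs_s$ under $Q$ has no atoms. Let $V$ be its distribution function evaluated at $N$. Then $V$ is $\A$-measurable, and under $Q$ it is uniform and independent of $\cs_s$. For bounded $\G_{s'}$-measurable $X$, the variable
\begin{equation}\label{markov}
E^{\bar Q}[X|\F_s]=E\Big[X\,\cE_{s'}\Big(\int_s^\cdot\bar f_r\cdot dx_r\Big)\Big|\F_s\Big]
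\end{equation}
is $\cs_s$-measurable, because the increments of $x$ after time $s$ are $P$-independent of $\F_s$. Hence under $\bar Q$ the variable $V$ is uniform and independent of $\G_{s'}$.

By \cite[Lemma 3.22]{Kal} there is a $U$-valued map $\alpha_t(p)$, $(\G_t)$-progressively measurable jointly with $p\in[0,1]$, which sends Lebesgue measure to $\bar q_t$. Apply Lemma \ref{hide} under $\bar Q$ with $\gamma_t(p):=f_t(\alpha_t(p))-\bar f_t$, and set $u_t:=\alpha_t(V_t)$. The measure $Q'_0:=Z_{s'}\bar Q$ agrees with $Q$ on $\F_s$ and has drift $f_t(u_t)$ on $(s,s']$. It satisfies \eqref{match}: use \eqref{unif} with $\Phi$ independent of $p$, and then with $\Phi(p)=h_t(\alpha_t(p))$.

Finally, let $Q'$ be any law as in the statement. The process $f_t(u_t)$ is adapted to $\A\vee\G_t$. As in \eqref{markov}, for bounded $\A\vee\G_{s'}$-measurable $X$, the variable $E^{Q'}[X|\F_s]$ is $\A$-measurable and does not depend on $Q'$. Thus $Q'=Q_0'$ on $\A\vee\G_{s'}$, and \eqref{match} follows.
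\end{proof}

\begin{proof}[Proof that {\rm(ii)} implies {\rm(i)} in Theorem \ref{main}]
Let $t<\tau_m$. The set in (R$_\theta$) is closed and convex, so at $(t,x_t,z_t,\mu_t)$ it contains the barycenter $(q_t(f_t),q_t(h_t))$. The function
\[
\alpha\mapsto|f_t(\alpha)-q_t(f_t)|+\big(h_t(\alpha)-q_t(h_t)\big)^+
\]
is progressively measurable, continuous on the compact space $U$, and has minimum $0$. A measurable selection of a minimizer defines $u$ on $[0,\tau_m)$, with $f_t(u_t)=q_t(f_t)$ and $h_t(u_t)\le q_t(h_t)$. The value of $u$ at time $\tau_m$ is immaterial.

If $\tau_m<T$, put $s_n:=\tau_m+2^{-n}(T-\tau_m)$ for $n\ge0$. Let $N_n$ be given by Lemma \ref{info}(iii) for the times $s_{n+1}<s_n$. Then
\begin{equation}\label{chain}
\A_n:=\cs_{s_n}\vee\sigma(N_n)\subset\G_{s_{n+1},s_n}.
\end{equation}
For $n\ge1$, define $u$ on $(s_n,s_{n-1}]$ by Proposition \ref{step} with $N=N_n$. This completes the definition of $u\in\U$.

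Let $Q^*$ be the law with drift $f_t(u_t)$. It agrees with $Q$ on $\F_{\tau_m}$. When $\tau_m<T$, let $Q^k$ be the law with drift $q_t(f_t)$ up to time $s_k$ and $f_t(u_t)$ afterwards. Then $Q^k=Q$ on $\A_k$. By Proposition \ref{step}, \eqref{chain} and downward induction on $n$, the measure $Q^k$ satisfies \eqref{match} on each interval $(s_n,s_{n-1}]$ with $1\le n\le k$. The drifts of $Q^k$ and $Q^*$ differ only on $[\tau_m,s_k]$, so $\tv(Q^k,Q^*)\to0$ by \eqref{pinsker}. Hence $Q^*$ satisfies \eqref{match} on all these intervals.

In all cases $Q^*\circ x_t^{-1}=\mu_t$ for every $t$. So $Q^*$ solves the fixed point equation defining $P^u$, and $Q^*=P^u$ by uniqueness. Summing the running costs over the intervals, we see that $J(u)$ is at most the right-hand side of \eqref{value}. Thus $u$ is optimal.
\end{proof}

\section{The threshold for delays and completely monotone kernels}\label{kernels}

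We use M\"untz's theorem on a bounded interval \cite{Sch,LK} in the following form. If $\Lambda\subset[0,\infty)$ and $\sum_{\lambda\in\Lambda}(1+\lambda)^{-1}<\infty$, then for every $\e>0$ the functions $r\mapsto e^{\lambda r}$, $\lambda\in\Lambda$, are not total in $L^2(0,\e)$.

\begin{proposition}
\begin{itemize}
\item[(i)] Let $0<r<T$. If $m=\delta_r$ or $m(ds)=\mathbf 1_{[0,r]}(s)\,ds$, then $\tau_m=\min(r,T-r)$.
\item[(ii)] Let $m(ds)=k(s)\,ds$ with $k(s)=\int e^{-\lambda s}\nu(d\lambda)$, where $\nu$ is a positive measure on $[0,\infty)$ with support $\Lambda$ and $\int(1+\lambda)^{-1}\nu(d\lambda)<\infty$. Then
\[
\tau_m=0\quad\text{if}\quad\sum_{\lambda\in\Lambda}\frac1{1+\lambda}<\infty,\qquad\tau_m=T\quad\text{otherwise}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $w$ be continuous and supported in $[0,t]$, with $0<t<T$.

(i) For $m=\delta_r$, the condition $m*w=0$ on $[t,T]$ means that $w=0$ on $[t-r,T-r]$. This forces $w=0$ if $t\le\min(r,T-r)$, and otherwise leaves an infinite-dimensional space of solutions. For the moving average, the derivative of $m*w$ at $s\in[t,T]$ is $-w_{s-r}$. So the condition is the same, together with the single linear equation $m*w(t)=0$.

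(ii) For $s\in(t,T]$,
\[
m*w(s)=\int e^{-\lambda(s-t)}\Phi(\lambda)\,\nu(d\lambda),\qquad\Phi(\lambda):=\int_0^te^{-\lambda(t-r)}w_r\,dr.
\]
By analyticity and uniqueness of Laplace transforms, $m*w=0$ on $[t,T]$ if and only if $\Phi=0$ on $\Lambda$. The function $\Phi$ is bounded and analytic on $\{\operatorname{Re}\lambda>-1\}$. If the series diverges, such a set of zeros violates the Blaschke condition, so $\Phi=0$ and $w=0$. If the series converges, M\"untz's theorem gives a non-zero element of $L^2(0,t/2)$ orthogonal to all $e^{\lambda r}$, $\lambda\in\Lambda$. Its convolution with a non-zero function of $C_c^\infty(0,t/2)$ is a suitable $w$.
\end{proof}

Part (ii) gives $\tau_m=T$ for the fractional kernels $k(s)=s^{-\gamma}$, $0<\gamma<1$, for which $\Lambda=[0,\infty)$. With $\Lambda=\{n^\gamma:n\ge1\}$ it gives the example of the introduction.

\medskip
\noindent{\bf Final remark.} The counterexamples belong to the general class of \cite{DH}, so its existence result for nearly-optimal controls cannot be improved to optimal controls without further assumptions. The matching existence theorem is proved here only for additive noise, bounded coefficients and linear memory. Throughout, as in \cite{DH}, the initial point is deterministic and the controls use no external randomization. The proof of Theorem \ref{generic} relies on the time dependence of $b$, and we do not know whether a similar statement holds for generic autonomous drifts.

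\end{document}
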